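# SHARP LOWER BOUNDS FOR PIVOTING AFTER MAX-BALANCED HUNGARIAN SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-balancing selects one of the many Hungarian scalings of a matrix, and in experiments it reduces the number of row interchanges in Gaussian elimination. We determine how much of this benefit can be guaranteed, in exact arithmetic and for a prescribed column order. Consider irreducible $n\times n$ matrices with unit diagonal and $\|A-I\|_1\le c(\log n)/n$. For large $n$, such matrices need no interchanges before scaling. If $c<1$, they need none after max-balancing either. If $c>1$, then after max-balancing the worst-case number of interchanges under partial pivoting is $(1-1/c+o(1))n$ and the worst-case growth factor is $2^{(1-1/c+o(1))n}$. Without pivoting, the worst-case growth factor is only $n^{c-1+o(1)}$. We prove corresponding sharp bounds for threshold pivoting. For matrices with at most $d\ge2$ off-diagonal nonzeros per row and column, the transition occurs at $\|A-I\|_1=1/d$. Finally, we consider other ways of choosing the Hungarian scaling. For fixed $0<\eta<1/2$, it is NP-hard to distinguish matrices for which some Hungarian scaling needs at most $n^\eta$ interchanges from those for which every one needs at least $n-n^\eta$.

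**Key words.** Hungarian scaling, max-balancing, diagonal dominance, Gaussian elimination, threshold pivoting, growth factor, NP-hardness

**AMS subject classifications.** 65F05, 65F35, 15A80, 68Q17

## 1. Introduction

A matrix $H\in\mathbb C^{n\times n}$ is *Hungarian* if $|h_{ii}|=1$ and $|h_{ij}|\le1$ for all $i,j$. Every nonsingular $A$ can be brought to this form,

$$H=PD_1AD_2, \tag{1.1}$$

by positive diagonal matrices $D_1,D_2$ and a permutation matrix $P$, called an optimal assignment. Olschowka and Neumaier [10] introduce (1.1) as a preparation for Gaussian elimination, and Duff and Koster [2] develop it for sparse solvers. Hook and Tisseur [8] use max-plus algebra to explain why it tends to reduce pivoting.

Hook, Pestana, Tisseur, and Hogg [7] describe the set of all Hungarian scalings of an irreducible matrix and single out the one that is max-balanced in the sense of Schneider and Schneider [11]. They prove that it optimizes a $p$-norm measure of diagonal dominance as $p\to\infty$. Its clearest advantage in their experiments is a smaller number of row interchanges under partial pivoting, and they recommend it for that purpose. This leaves two questions. For which matrices is max-balancing guaranteed to control pivoting? And could another efficiently computable choice always come close to the best Hungarian scaling?

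Wilkinson [15] shows that partial pivoting has growth factor at most $2^{n-1}$, and that it makes no interchanges and has growth factor at most $2$ on column diagonally dominant matrices. Higham and Higham [6] characterize the real matrices attaining $2^{n-1}$, and Wright [16] and Foster [3] find exponential growth in applications. Funderlic, Neumann, and Plemmons [4] and Ahac, Buoni, and Olesky [1] study elimination on matrices that are diagonally dominant up to scaling. Watkins [14] shows that norm balancing can harm eigenvalue computations. On the complexity side, Shah and Urschel [12] prove that it is NP-complete to decide whether some row order gives growth factor one. We know of no earlier worst-case analysis of how the choice of Hungarian scaling affects pivoting.

We answer both questions in terms of the *dominance factor* $\rho(H)$, the smallest 1-norm of the off-diagonal part of $H$ that a diagonal similarity can achieve. Table 1.1 summarizes the results for partial pivoting.

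TABLE 1.1. *Worst cases under partial pivoting for irreducible matrices with dominance factor at most $\rho$, as $n\to\infty$. In every row, the best Hungarian scaling needs no interchanges and has growth factor at most $1+\rho$.*

| $\rho$ | Interchanges after max-balancing | Growth after max-balancing |
|---|---|---|
| $c(\log n)/n$, $0<c<1$ | $0$ | at most $3/2$ |
| $c(\log n)/n$, $c>1$ | $(1-1/c+o(1))n$ | $2^{(1-1/c+o(1))n}$ |
| fixed in $(0,1)$ | $n-O(\log n)$ | $2^{n-O(\log n)}$ |

Thus max-balancing can turn a matrix arbitrarily close to the identity into one that attains Wilkinson's bound up to a polynomial factor. This is consistent with the optimality theorem of [7], which controls the largest individual entries. Elimination adds up contributions from many paths in the graph of the matrix, and max-balancing takes no account of their number.

Section 2 fixes notation. Section 3 gives upper bounds for max-balanced matrices. Section 4 constructs matching examples and proves Theorem 4.3, our main result, together with a sparse counterpart. Section 5 treats the second question. For $\rho(H)\le1$ a Perron vector gives a Hungarian scaling without interchanges, but for $\rho(H)\le1+\delta$, with any fixed $\delta>0$, minimizing interchanges is NP-hard even to approximate.

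Throughout, arithmetic is exact and the columns are eliminated in their given order.

## 2. Hungarian scalings and Gaussian elimination

All matrices have order $n\ge2$, and $|A|$ denotes the matrix of moduli. The graph of $A$ has an edge $i\to j$ for each nonzero $a_{ij}$ with $i\ne j$. We write $x_+=\max\{x,0\}$.

### 2.1. Pivoting

Fix a threshold $u\in[0,1]$. At each step of elimination, the diagonal entry of the active submatrix is accepted as pivot if its modulus is at least $u$ times the largest modulus in its column. Otherwise its row is interchanged with the first row attaining that maximum. The case $u=1$ is partial pivoting, and $u=0$ is elimination without pivoting. By *step $j$* we mean the step that eliminates column $j$. Rows keep their original labels when they move.

For a nonsingular Hungarian matrix $H$, let $\nu_u(H)$ be the number of interchanges. Let $g_u(H)$ be the growth factor, which here is the largest modulus of an entry of any active submatrix. For $u>0$ the multipliers have modulus at most $1/u$, so one step increases the largest modulus by a factor of at most $1+1/u$.

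Multiplying rows or columns by numbers of modulus one affects neither quantity. We therefore write $H=I-B$, where $B$ has zero diagonal.

### 2.2. The dominance factor

Let $H=I-B$ be an irreducible Hungarian matrix. Its optimal assignment is unique exactly when no cycle in its graph consists of entries of modulus one. In that case its Hungarian scalings are the matrices

$$H_r=\operatorname{diag}(r)\,H\operatorname{diag}(r)^{-1},\qquad r>0,\quad |h_{ij}|\,r_i\le r_j\ \text{ for all } i,j; \tag{2.1}$$

see [7, Thm. 2.5]. Elimination on $H_r$ makes the same choices as elimination on $H$ with the entries of row $i$ weighted by $r_i$ in every comparison.

Define $\rho(H)$ to be the spectral radius of $|B|$. It is the same for all $H_r$, and $\rho(H)<1$ implies that the optimal assignment is unique. We will use the standard fact that $|B|v\le\rho v$ for a positive vector $v$ implies $\rho(H)\le\rho$. The next result is classical.

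**PROPOSITION 2.1.** *Let $H$ be a nonsingular irreducible Hungarian matrix with $\rho(H)\le1$. Then some Hungarian scaling $H_r$ satisfies $\|H_r-I\|_1=\rho(H)$, $\nu_u(H_r)=0$, and $g_u(H_r)\le1+\rho(H)$ for all $u$.*

*Proof.* Let $r$ be a left Perron vector of $|B|$. Every column of $|H_r-I|$ then sums to $\rho(H)$, so $H_r$ is Hungarian and column diagonally dominant. Elimination preserves column diagonal dominance and does not increase the 1-norm of any active column [15], [5, Chap. 9]. ∎

### 2.3. Max-balancing

A matrix $M$ is *max-balanced* if

$$\max_{i\in\mathcal J,\,j\notin\mathcal J}|m_{ij}|=\max_{i\notin\mathcal J,\,j\in\mathcal J}|m_{ij}| \tag{2.2}$$

for every nonempty proper index set $\mathcal J$. An irreducible matrix has exactly one max-balanced scaling by a positive diagonal similarity [11], and this scaling preserves the Hungarian property [7, Thm. 3.6].

We verify (2.2) by the cycle criterion of [11]: it suffices that every edge lies on a cycle on which it has the least modulus. Indeed, the cycle through a largest edge leaving $\mathcal J$ must reenter $\mathcal J$, and the same holds for the complement of $\mathcal J$.

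**EXAMPLE 2.2.** Let

$$A=\begin{bmatrix}1&0&-\frac{15}{32}&0\\0&1&-\frac{15}{32}&0\\0&0&1&-\frac{24}{25}\\-\frac{15}{16}&-\frac{15}{16}&0&1\end{bmatrix},\qquad M=\begin{bmatrix}1&0&-\frac34&0\\0&1&-\frac34&0\\0&0&1&-\frac34\\-\frac34&-\frac34&0&1\end{bmatrix}.$$

Then $A=M_r$ with $r=(20,20,32,25)$, and $M$ is the max-balanced Hungarian scaling of $A$. The matrix $A$ is strictly column diagonally dominant and needs no interchanges. After two steps on $M$, the two paths from $4$ to $3$ have produced the entry $-9/8$ below the diagonal entry $1$, so partial pivoting interchanges rows.

For $0<\rho<1$ define

$$N_u(n,\rho)=\max_M\nu_u(M),\qquad G_u(n,\rho)=\sup_M g_u(M),$$

where $M$ ranges over the irreducible max-balanced Hungarian matrices of order $n$ with $\rho(M)\le\rho$. By Proposition 2.1, these are exactly the worst cases that arise from max-balancing an irreducible matrix $A$ with unit diagonal and $\|A-I\|_1\le\rho$.

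## 3. Upper bounds for max-balanced matrices

The following lemma extends the familiar recursion for the inverse of a triangular matrix [5, Chap. 8]. A Perron vector supplies the ordering that triangularity would otherwise provide.

**LEMMA 3.1.** *Let $M=I-B$ be an irreducible max-balanced Hungarian matrix with $\rho(M)\le\rho<1$. Then elimination without interchanges does not break down. After $k$ steps, every entry of the active submatrix differs from the corresponding entry of the identity by at most $\rho(1-\rho)^{-k}$. Moreover, $\|M^{-1}\|_\infty\le(1-\rho)^{-n}$.*

*Proof.* Let $\beta=\max|b_{ij}|$. By (2.2) for singletons, an index entered by an edge of modulus $\beta$ is also left by one. Hence some cycle consists of such edges, and $\beta\le\rho(M)\le\rho$.

Let $B_k$ be the leading $k\times k$ submatrix of $B$. Restricting a right Perron vector of $|B|$ gives $v>0$ with $|B_k|v\le\rho v$. By the Neumann series, $I-B_k$ is nonsingular and $|(I-B_k)^{-1}|\le(I-|B_k|)^{-1}$.

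Put $z=(I-|B_k|)^{-1}\mathbf 1$, and relabel $1,\dots,k$ so that $z_i/v_i$ is nonincreasing. With $Z_i=z_1+\dots+z_i$ and $Z_0=0$,

$$z_i=1+\sum_{j<i}|b_{ij}|z_j+\sum_{i<j\le k}|b_{ij}|z_j\le1+\rho Z_{i-1}+\frac{z_i}{v_i}\sum_{i<j\le k}|b_{ij}|v_j\le1+\rho Z_{i-1}+\rho z_i .$$

Thus $z_i\le(1+\rho Z_{i-1})/(1-\rho)$, and induction gives

$$1+\rho Z_i\le(1-\rho)^{-i},\qquad z_i\le(1-\rho)^{-i}.$$

By the Schur complement formula, an entry of the active submatrix differs from that of the identity by at most $\rho+\rho^2Z_k\le\rho(1-\rho)^{-k}$. The bound on $M^{-1}$ follows from the bound on $z_i$ with $k=n$. ∎

**THEOREM 3.2.** *Let $0<u\le1$, $0<\rho\le1/2$, and $k_\rho=\lfloor\log(2\rho)/\log(1-\rho)\rfloor$. Then*

$$N_u(n,\rho)\le(n-k_\rho)_+,\qquad G_u(n,\rho)\le\tfrac32(1+1/u)^{(n-k_\rho)_+},\qquad G_0(n,\rho)\le1+\rho(1-\rho)^{-n}.$$

*Proof.* For $k\le k_\rho$ we have $\rho(1-\rho)^{-k}\le1/2$. After $k$ steps without interchanges, the diagonal entries therefore have modulus between $1/2$ and $3/2$, and the other entries have modulus at most $1/2$. By induction, no interchange occurs in the first $k_\rho$ steps. Each remaining step contributes at most one interchange and a factor of at most $1+1/u$ to the growth. The last bound is immediate from Lemma 3.1. ∎

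## 4. Lower bounds for max-balanced matrices

Theorem 3.2 uses only trivial estimates after step $k_\rho$. We now show that essentially nothing better is true.

### 4.1. A family of examples

Let $0<\varepsilon<\rho\le1/2$, and let $J,L,s,q$ be positive integers. The indices, in elimination order, are

$$V_1,\dots,V_J,\quad t,\quad\sigma_1,\dots,\sigma_s,\quad p_1,\dots,p_q,$$

where each *layer* $V_b$ has $L$ elements. Thus $n=JL+1+s+q$. Choose weights $w_1,\dots,w_s\in[1/2,1]$ with maximum $1$, and numbers $x_1,\dots,x_{s-1}\in[0,\varepsilon/2]$ with sum at most $2$.

Define $M$ to have unit diagonal and the following off-diagonal entries, all others being zero.

| Row | Columns | Entry |
|---|---|---|
| each index in $V_b$ | $V_1\cup\dots\cup V_{b-1}\cup\{t\}$ | $-\varepsilon$ |
| $\sigma_i$ | $V_1\cup\dots\cup V_J\cup\{t\}$ | $-w_i\varepsilon$ |
| $\sigma_s$ | $\sigma_i$, $i<s$ | $x_i$ |
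| $t$ | $p_1$ | $-\varepsilon$ |
| $p_i$, $i<q$ | $p_{i+1}$ | $-\varepsilon$ |
| $p_q$ | $\sigma_i$ | $\pi_i:=(-1)^iw_i\varepsilon$ |

The layers form a block version of Wilkinson's example [15], and their purpose is to make column $t$ large. The path $p_1,\dots,p_q$ closes the cycles needed for max-balancing, and its length controls $\rho(M)$. Put

$$\gamma=\varepsilon(1+L\varepsilon)^J .$$

**LEMMA 4.1.** *The matrix $M$ is irreducible, Hungarian, and max-balanced. It satisfies $\rho(M)\le\rho$ provided that*

$$(\varepsilon/\rho)^q\,(s+2/\rho)\,(1+L)^J\le1. \tag{4.1}$$

*For every $u\in[0,1]$, the layers are eliminated without interchanges. The only effect on the remaining submatrix is that entry $(\sigma_i,t)$ becomes $-w_i\gamma$ for each $i$.*

*Proof.* Clearly $M$ is irreducible and Hungarian. We check the cycle criterion for three kinds of edges.

- An edge that meets no $\sigma_i$ lies on a cycle that meets only one $\sigma_i$, chosen with $w_i=1$. All edges of this cycle have modulus $\varepsilon$.
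- An edge that meets exactly one $\sigma_i$ has modulus $w_i\varepsilon$. It lies on a cycle meeting no other $\sigma_j$, whose edges have modulus $w_i\varepsilon$ or $\varepsilon$.
- An edge $\sigma_s\to\sigma_i$ has modulus at most $\varepsilon/2$. It is therefore least on the cycle $\sigma_s,\sigma_i,t,p_1,\dots,p_q$.

Next let $W=(1+L)^J$, and define $v>0$ by

$$v_t=1,\qquad v_j=(1+L)^{b-1}\ \ (j\in V_b),\qquad v_{\sigma_i}=W\ \ (i<s),$$
$$v_{\sigma_s}=(1+2/\rho)W,\qquad v_{p_i}=(\varepsilon/\rho)^{q-i}(s+2/\rho)W .$$

The identity $1+L\sum_{a<b}(1+L)^{a-1}=(1+L)^{b-1}$ and the bound $\sum x_i\le2$ give $(|M-I|v)_j\le\rho v_j$ for every $j\ne t$. For $j=t$ this inequality is (4.1).

Finally, suppose that $V_1,\dots,V_{b-1}$ have been eliminated and that only column $t$ has changed. Suppose also that this column holds $-\varepsilon(1+L\varepsilon)^{b-1}$ in every remaining layer row and $w_i$ times this value in row $\sigma_i$. The columns of $V_b$ have unit diagonal entries and other entries of modulus at most $\varepsilon$, so no interchange occurs. Each of the $L$ pivot rows has its only off-diagonal nonzero in column $t$. Eliminating them multiplies the entries of that column in the later layer rows and in the rows $\sigma_i$ by $1+L\varepsilon$. The last assertion follows by induction. ∎

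One large column is enough to produce either an interchange at almost every later step or maximal growth at almost every later step.

**LEMMA 4.2.** *Let $0<u\le1$, $\gamma>2/u$, and $s\ge3$.*

(a) *There is a choice of $w$ and $x$ for which $\nu_u(M)\ge s$.*

(b) *There is a choice of $w$ and $x$ for which $g_u(M)\ge(1+1/u)^{s-3-4/\varepsilon}$.*

*Proof.* At step $t$ the diagonal entry is $1$ and the largest modulus is $\gamma$, so an interchange occurs. From then on we record only the columns $\sigma_1,\dots,\sigma_s$, with unit row vectors $e_1,\dots,e_s$. The rows $p_1,\dots,p_{q-1}$ vanish in these columns and play no part.

(a) Take $x=0$ and $1=w_1>w_2>\dots>w_s\ge1/2$. The pivot row at step $t$ is $\sigma_1$. We claim that just before step $\sigma_k$, row $t$ is in the diagonal position and the active rows are

$$t:\ \frac{e_k}{w_k\gamma},\qquad \sigma_i\ (i>k):\ e_i-\frac{w_i}{w_k}e_k,\qquad p_q:\ \frac{\sum_{j\le k}\pi_jw_j}{w_k}\,e_k+\sum_{j>k}\pi_je_j .$$

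This holds for $k=1$. Suppose that it holds for some $k<s$. The terms $\pi_jw_j$ alternate in sign and decrease in modulus, so $|\sum_{j\le k}\pi_jw_j|\le\varepsilon<1/2\le w_{k+1}$. Also $1/\gamma<u/2\le uw_{k+1}$.

Hence row $\sigma_{k+1}$ holds the unique largest entry of the column, and the diagonal entry fails the threshold test. Rows $t$ and $\sigma_{k+1}$ are interchanged. Elimination then replaces $e_k$ by $(w_k/w_{k+1})e_{k+1}$ in every other row, which proves the claim for $k+1$. Thus each of the steps $t,\sigma_1,\dots,\sigma_{s-1}$ makes an interchange.

(b) Take $w_s=1$ and $w_i=1/2$ for $i<s$. Starting from $\theta_0=2$, define

$$x_k=\min\Big\{\frac\varepsilon2,\ \frac{\theta_{k-1}}{1+u}\Big\},\qquad\theta_k=\theta_{k-1}-x_k,\qquad k=1,\dots,s-1 .$$

All $\theta_k$ are positive, so $\sum x_k<2$. The pivot row at step $t$ is now $\sigma_s$, and row $t$ moves to position $\sigma_s$. Write

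$$X_k=e_s+\sum_{k<j<s}x_je_j,\qquad\Pi_k=\sum_{j\le k}\pi_j .$$

We claim that the steps $\sigma_1,\dots,\sigma_k$ make no interchanges and leave the active rows

$$\sigma_i\ (k<i<s):\ e_i-\frac{X_k}{\theta_k},\qquad t:\ \frac2\gamma\,\frac{X_k}{\theta_k},\qquad p_q:\ \sum_{j>k}\pi_je_j+\Pi_k\frac{X_k}{\theta_k}. \tag{4.2}$$

This holds for $k=0$. Suppose that it holds for some $k\le s-2$, and put $y=x_{k+1}/\theta_k\le1/(1+u)$. The diagonal entry at step $\sigma_{k+1}$ is $1-y\ge u/(1+u)$. The other entries of that column have moduli at most

$$y,\qquad 2y/\gamma\le y,\qquad|\pi_{k+1}|+|\Pi_k|y\le\varepsilon<\tfrac12 .$$

All of these are at most $1/(1+u)$, so the diagonal entry is accepted.

Dividing the pivot row by $1-y=\theta_{k+1}/\theta_k$ gives $e_{k+1}-X_{k+1}/\theta_{k+1}$. Elimination therefore replaces $e_{k+1}$ by $X_{k+1}/\theta_{k+1}$. In particular it replaces $X_k/\theta_k$ by

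$$\frac1{\theta_k}\Big(\frac{x_{k+1}}{\theta_{k+1}}+1\Big)X_{k+1}=\frac{X_{k+1}}{\theta_{k+1}},$$

which proves (4.2) for $k+1$.

For $k=s-2$, the entry $(\sigma_{s-1},\sigma_s)$ in (4.2) is $-1/\theta_{s-2}$. Fewer than $4/\varepsilon$ indices $k$ have $x_k=\varepsilon/2$, and every other index has $\theta_{k-1}/\theta_k=1+1/u$. Hence

$$g_u(M)\ge\frac1{\theta_{s-2}}\ge\tfrac12(1+1/u)^{s-2-4/\varepsilon}\ge(1+1/u)^{s-3-4/\varepsilon}. \qquad ∎$$

Neither example depends on how ties are resolved. The comparisons in (a) are strict. Those in (b) become strict if $1/(1+u)$ is decreased slightly in the definition of $x_k$, with an arbitrarily small loss in the bound.

### 4.2. Sharpness of the upper bounds

Let

$$\lambda(\rho)=\frac1\rho\log\frac1\rho .$$

**THEOREM 4.3.** *Let $0<u\le1$ and $0<\eta<1$. There are $\rho_0,C>0$, depending only on $u$ and $\eta$, such that the following holds for all $0<\rho\le\rho_0$ and $n\ge2$. Each of the two quantities*

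$$Q=N_u(n,\rho)\qquad\text{and}\qquad Q=\frac{\log G_u(n,\rho)}{\log(1+1/u)}$$

*satisfies*

$$n-(1+\eta)\lambda(\rho)-C\log n\ \le\ Q\ \le\ \big(n-(1-\eta)\lambda(\rho)\big)_++1. \tag{4.3}$$

*Without pivoting,*

$$\tfrac12\rho\,e^{(1-\eta)\rho n}\le G_0(n,\rho)\le1+\rho\,e^{(1+\eta)\rho n}. \tag{4.4}$$

*The lower bounds hold already for real matrices.*

*Proof.* In this proof $o(\cdot)$ refers to $\rho\to0$ and is uniform in $n$. Write $\lambda=\lambda(\rho)$. The upper bounds follow from Theorem 3.2, because $k_\rho=(1+o(1))\lambda$ and $-\log(1-\rho)=(1+o(1))\rho$.

Since $Q\ge0$ and $G_0\ge1$, the lower bounds are trivial for $n\le1/\rho$ when $\rho$ is small. Assume $n>1/\rho$, and set

$$a=\frac1{1+\eta/2},\qquad\varepsilon=a\rho,\qquad L=\lceil\rho^{-1/2}\rceil,\qquad C=\frac1{\log(1/a)},$$
$$q(J)=\big\lceil C\big(J\log(1+L)+\log(3n)\big)\big\rceil .$$

Then (4.1) holds whenever $s\le n$ and $q\ge q(J)$. As $L\to\infty$ and $L\varepsilon\to0$, we have

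$$\log(1+L)=o(L),\qquad\log(1+L\varepsilon)=(1+o(1))L\varepsilon. \tag{4.5}$$

For (4.3), let $J$ be the least integer with $\gamma>2/u$. By (4.5) and $L=o(\lambda)$,

$$JL=(1+\eta/2+o(1))\lambda,\qquad q(J)=C\log n+o(\lambda).$$

Take $q=q(J)$ and $s=n-JL-q-1$. Since $4/\varepsilon=o(\lambda)$, for small $\rho$ we obtain

$$s-3-4/\varepsilon\ \ge\ n-(1+\eta)\lambda-C\log n .$$

If the right-hand side is not positive, there is nothing to prove. Otherwise $s\ge3$, and Lemmas 4.1 and 4.2 give both lower bounds.

For (4.4), take $s=1$. Let $J$ be the largest integer with $JL+q(J)+2\le n$, and put $q=n-JL-2$. Because $n>1/\rho$, both $L$ and $\log n$ are $o(n)$, so (4.5) gives $JL=(1-o(1))n$. By Lemma 4.1,

$$g_0(M)\ge\gamma=a\rho\,e^{(a-o(1))\rho n}.$$

Since $a>1-\eta/2>1/2$, the result follows. ∎

**COROLLARY 4.4.** *Fix $0<u\le1$ and let $n\to\infty$.*

(a) *If $\rho=c(\log n)/n$ with fixed $0<c<1$, then $N_u(n,\rho)=0$ and $G_u(n,\rho)\le3/2$ for large $n$.*

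(b) *If $\rho=c(\log n)/n$ with fixed $c>1$, then*

$$N_u(n,\rho)=\Big(1-\frac1c+o(1)\Big)n,\qquad G_u(n,\rho)=(1+1/u)^{(1-1/c+o(1))n},\qquad G_0(n,\rho)=n^{c-1+o(1)} .$$

(c) *If $\rho\in(0,1)$ is fixed, then $N_u(n,\rho)=n-O(\log n)$ and $G_u(n,\rho)=(1+1/u)^{n-O(\log n)}$.*

*Proof.* For $\rho=c(\log n)/n$, both $k_\rho$ and $\lambda(\rho)$ equal $(1+o(1))n/c$. Thus (a) follows from Theorem 3.2, and (b) follows from Theorem 4.3 since $\eta$ is arbitrary. For (c), apply Theorem 4.3 at $\min\{\rho,\rho_0\}$ and use monotonicity in $\rho$. ∎

In case (b), Lemma 3.1 gives $\kappa_\infty(M)\le n^{c+o(1)}$ for every matrix in the class. These matrices are therefore polynomially conditioned and have polynomial growth without pivoting. Their exponential growth is caused by the pivoting itself.

### 4.3. Sparse matrices

For matrices with boundedly many nonzeros per row and column, the transition occurs at a dominance factor that does not depend on $n$.

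**THEOREM 4.5.** *Fix an integer $d\ge2$, $0<u\le1$, and $0<\rho<1$. Consider the irreducible max-balanced Hungarian matrices $M$ of order $n$ with $\rho(M)\le\rho$ and at most $d$ off-diagonal nonzeros in each row and column.*

(a) *If $\rho\le1/d$, then all of them have $\nu_u(M)=0$ and $g_u(M)\le2$.*

(b) *If $\rho>1/d$, then there is $c>0$ such that, for all large $n$, one of them has $\nu_u(M)\ge cn$ and one has $g_u(M)\ge e^{cn}$.*

*Proof.* (a) The proof of Lemma 3.1 shows that the off-diagonal entries have modulus at most $\rho$. Hence $M$ is column diagonally dominant, and we conclude as in Proposition 2.1.

(b) Fix $\varepsilon\in(1/d,\rho)$ and an integer $K\ge1$ with $\varepsilon d^{1/K}\le\rho$. A *segment* is a sequence of index sets

$$\{\sigma\},\ V_J,\ \dots,\ V_1,\ \{t\},\ \{p_1\},\ \dots,\ \{p_q\},\qquad|V_b|=d,\quad q\ge KJ .$$

Arrange $m$ segments with the same $J$ in a ring. Let $M$ have unit diagonal, entry $-\varepsilon$ in position $(i,j)$ whenever $j$ belongs to the set following that of $i$, and zeros elsewhere. Then $M$ is irreducible and max-balanced, and it has the required sparsity.

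If the ring has $\ell$ sets, every row of $|M-I|^\ell$ sums to $\varepsilon^\ell d^{mJ}$. Since $\ell\ge KmJ$, we get $\rho(M)=\varepsilon d^{mJ/\ell}\le\rho$.

Order all the sets $V_b$ first, by increasing $b$, then all the indices $t$, and then the rest. As in Lemma 4.1, the sets $V_b$ are eliminated without interchanges, and the entry $(\sigma,t)$ of each segment becomes $-\varepsilon(d\varepsilon)^J$. Taking $m=1$ and $J$ proportional to $n$ gives exponential growth.

Alternatively, fix $J$ with $\varepsilon(d\varepsilon)^J>1/u$ and take $m$ proportional to $n$. Each active column $t$ is nonzero only in the rows $t$ and $\sigma$ of its own segment, and these rows vanish in the other columns $t$. Hence all $m$ of these steps make interchanges. In either construction, lengthening one path makes the order exactly $n$. ∎

## 5. Choosing the best Hungarian scaling

The examples of section 4 can all be repaired by Proposition 2.1. We now show that, unless P = NP, there is no efficient general repair once the dominance factor is allowed to exceed one.

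**THEOREM 5.1.** *Fix $0<u\le1$, $\delta>0$, and $0<\eta<1/2$. Given a Hungarian matrix $H$ of order $n$, it is NP-hard to distinguish between the following cases:*

(i) *some Hungarian scaling has $\nu_u(H_r)\le n^\eta$;*

(ii) *every Hungarian scaling has $\nu_u(H_r)\ge n-n^\eta$.*

*This holds even if $H$ is nonsingular and irreducible, has a unique optimal assignment, satisfies $\rho(H)\le1+\delta$, has entries in $\frac18\mathbb Z$, and has a number of nonzeros per row and column bounded in terms of $u$.*

*Proof.* We reduce from satisfiability with three distinct variables per clause and at most four occurrences of each variable, which is NP-complete [13]. Let the clauses be $1,\dots,m$. Put $\alpha=\lfloor2/u\rfloor\ge2$ and $R=4\alpha$. Since $u>2/(\alpha+1)$,

$$4/3<u\alpha\le2. \tag{5.1}$$

We begin with a version of Karp's reduction to the clique problem [9]. Create $R$ *tokens* for each occurrence of a literal. Two tokens *conflict* if they belong to different literals of one clause or to complementary literals. Each token conflicts with at most $5R$ others.

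A conflict-free set has at most $R$ tokens in each clause. If such a set meets every clause, the formula is satisfiable. Conversely, a satisfying assignment gives a conflict-free set with exactly $R$ tokens in every clause.

*Construction.* There are indices $x_\ell,y_\ell$ for each token $\ell$, and indices $z_1,\dots,z_T$, where $T>m$ will be chosen below. All diagonal entries are $1$. Set

$$h_{z_{k+1},z_k}=-1\quad(1\le k<T),\qquad h_{z_1,z_T}=3/4 .$$

A *link* of weight $w$ from $i$ to $j$ consists of $q$ new indices $p_1,\dots,p_q$ and the entries

$$h_{i,p_1}=w,\qquad h_{p_1,p_2}=\dots=h_{p_{q-1},p_q}=h_{p_q,j}=-1 .$$

Insert the following links. The first five lines apply to each token $\ell$, with $c$ its clause, and the last line applies once to each clause $c$.

| From | To | Weights |
|---|---|---|
| $y_\ell$ | $x_\ell$ | $\alpha$ links of weight $1/4$ |
| $z_c$ | $x_\ell$ | $1/2$ |
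| $y_\ell$ | $z_c$ | $-1/4$ and $1/8$ |
| $x_\ell$ | $y_\ell$ | $1/4$ and $-1/4$ |
| $y_\ell$ | $x_{\ell'}$, for each $\ell'$ conflicting with $\ell$ | $1/2$ and $-1/2$ |
| $z_c$ | $z_c$ | two links of weight $-1/2$ |

All other entries are zero. Order the link indices first, each link in its own order. Then come the $x_\ell$, then $z_1,\dots,z_T$, and finally the $y_\ell$.

The matrix $H$ is Hungarian and irreducible, with the stated sparsity and entries. Every cycle contains an entry of modulus at most $3/4$, so the optimal assignment is unique.

At most $K=\alpha+2+10R$ links start at any index. Choose the constant $q\ge1$ so that $K(1+\delta)^{-q}\le\delta$. Put $v_{p_a}=(1+\delta)^{a-q-1}$ on each link and $v_i=1$ elsewhere. Then $|H-I|v\le(1+\delta)v$, so $\rho(H)\le1+\delta$.

*Eliminating the links.* Let $r$ satisfy (2.1), normalized by $r_{z_1}=1$. We eliminate in $H$ and weight row $i$ by $r_i$ in comparisons. The constraints (2.1) read

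$$1=r_{z_1}\ge\dots\ge r_{z_T}\ge3/4,\qquad |w|r_i\le r_{p_1}\le\dots\le r_{p_q}\le r_j\ \text{ for each link}. \tag{5.2}$$

At step $p_a$ the only nonzero candidates have weighted moduli $r_{p_a}$, on the diagonal, and $|w|r_i$. So no interchange occurs, and each link simply adds $w$ to the entry $(i,j)$.

After these steps, row $x_\ell$ is $e_{x_\ell}$ and row $y_\ell$ is

$$\tfrac\alpha4e_{x_\ell}-\tfrac18e_{z_c}+e_{y_\ell}.$$

For $c\le m$, row $z_c$ has acquired the entry $1/2$ in each column $x_\ell$ of its clause, and its diagonal entry is $0$. Expanding the determinant along the rows $x_\ell$ and the columns $y_\ell$ leaves the block indexed by the $z_k$, whose determinant is $3/4$. Hence $H$ is nonsingular.

*Eliminating the columns $x_\ell$.* The weighted candidates at step $x_\ell$ are $r_{x_\ell}$, $\alpha r_{y_\ell}/4$, and $r_{z_c}/2$. The third is at most the first by (5.2). An interchange therefore occurs exactly when

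$$r_{x_\ell}<u\alpha\,r_{y_\ell}/4, \tag{5.3}$$

and then the pivot row is $y_\ell$. In this case call $\ell$ *selected*. Whichever pivot is used, the other columns $x_{\ell'}$ are unchanged.

By (5.1), a selected token has $r_{y_\ell}>2r_{x_\ell}$. For conflicting tokens, (5.2) gives $r_{y_\ell}r_{y_{\ell'}}\le4r_{x_\ell}r_{x_{\ell'}}$. The selected set is therefore conflict-free.

Selecting $\ell$ adds $(2/\alpha)(1/8)=1/R$ to the entry $(z_c,z_c)$. After all steps $x_\ell$, the diagonal entries $d_k$ in the rows $z_k$ are thus

$$d_c=\frac{\text{number of selected tokens in clause }c}{R}\in[0,1]\quad(c\le m),\qquad d_k=1\quad(k>m).$$

One of the rows $x_\ell,y_\ell$ has not been used as a pivot and sits in position $y_\ell$. Call it *spare*. Among the columns $z_k$ it is nonzero only in $z_c$. Its weighted modulus there is $r_{y_\ell}/8$ if $\ell$ is not selected, and $r_{x_\ell}/(2\alpha)<r_{y_\ell}/8$ if it is. Since $r_{y_\ell}\le4r_{z_c}\le4$, this modulus is at most $1/2$.

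*Eliminating the columns $z_k$.* We claim that just before step $z_k$, for $k<T$, the following statements hold within the columns $z_k,\dots,z_{T-1}$.

- The row in the diagonal position is $\mu_ke_{z_k}$ for some number $\mu_k$.
- The rows $z_{k+1},\dots,z_T$ are in place and have not changed since the steps $x_\ell$.
- Each spare row has at most one nonzero, of weighted modulus at most $1/2$.

This is true for $k=1$, with $\mu_1=d_1$. At step $z_k$, row $z_{k+1}$ has weighted modulus at least $3/4$, so no spare row can be the pivot. If no interchange occurs, column $z_k$ is simply cleared. Otherwise the pivot row is $d_{k+1}e_{z_{k+1}}-e_{z_k}$, and elimination replaces $e_{z_k}$ by $d_{k+1}e_{z_{k+1}}$ in the other rows. Since $0\le d_{k+1}\le1$, the claim persists, with

$$\mu_{k+1}=\begin{cases}d_{k+1}&\text{if step }z_k\text{ makes no interchange},\\ \mu_kd_{k+1}&\text{otherwise}.\end{cases} \tag{5.4}$$

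*The two cases.* Suppose that the formula is unsatisfiable. For every Hungarian scaling, some clause $c$ has no selected token, so $d_c=0$ and $\mu_c=0$. A zero diagonal entry forces an interchange, and by (5.4) the next diagonal entry is again zero. All the steps $z_c,\dots,z_{T-1}$ make interchanges, so $\nu_u(H_r)\ge T-m$.

Suppose that the formula is satisfiable, and take a conflict-free set $S$ with $R$ tokens in every clause. Put $r_{z_k}=1$ for all $k$, and

$$(r_{x_\ell},r_{y_\ell})=\begin{cases}(1,3),&\ell\in S,\\(2,1),&\ell\notin S.\end{cases}$$

Every link in the table satisfies $|w|r_i\le r_j$, so assigning the value $r_j$ to its indices gives a Hungarian scaling. By (5.1) and (5.3), the selected set is exactly $S$. All $d_k$ equal $1$, and none of the steps $z_1,\dots,z_{T-1}$ makes an interchange. Hence $\nu_u(H_r)\le n-T+1$.

The number $n_0=n-T$ is $O(m)$ and does not depend on $T$. Choose $T=(n_0+m)^{\lceil1/\eta\rceil}$. Then $n$ is polynomial in $m$ and $n^\eta\ge n_0+m$. Satisfiable formulas give case (i), and unsatisfiable formulas give case (ii). ∎

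**REMARK 5.2.** Unless P = NP, the bound $n^\eta$ in (i) cannot be replaced by a constant $k$ for this class of matrices and rational $u$. There are $O(n^{2k})$ pivot sequences with at most $k$ interchanges. The vectors $r$ that produce a given sequence are described by (2.1) and further linear inequalities, some of them strict. Each sequence can therefore be tested by linear programming.

## 6. Conclusion

For a matrix with small dominance factor $\rho$, max-balancing protects roughly the first $\rho^{-1}\log(1/\rho)$ steps of Gaussian elimination. Theorem 4.3 shows that in the worst case it protects essentially no others. Almost all remaining steps can require an interchange, or can increase the entries by the largest factor that the pivoting rule permits. The critical dominance factor is asymptotic to $(\log n)/n$ in general, and it is exactly $1/d$ for matrices with at most $d\ge2$ off-diagonal nonzeros per row and column.

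Between these values and $1$ the failure is avoidable, since the Perron scaling is Hungarian and needs no interchanges. In particular, a matrix that is already column diagonally dominant should not be max-balanced in order to reduce pivoting. Beyond dominance factor $1$, Theorem 5.1 shows that no polynomial-time rule for choosing a Hungarian scaling always comes close to the fewest interchanges, unless P = NP.

These are worst-case results, and they do not conflict with the favorable experiments in [7]. The upper bounds hold for every symmetric ordering, whereas the examples use a prescribed one. We have not determined the worst case when scaling is followed by a fill-reducing reordering.
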